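\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\thr}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\New}{\mathit{New}}
\newcommand{\Green}{\mathit{Green}}
\newcommand{\Chk}{\mathsf{Check}}
\newcommand{\Watch}{\mathsf{Watch}}
\newcommand{\Wait}{\mathsf{Wait}}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Eval}{\mathsf{Eval}}

\begin{document}

\title{Making B\"uchi Automata Image-Binary\\ Costs $2^{\Theta(n)}$ States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An image-binary B\"uchi automaton (IBA) is a weighted B\"uchi automaton, of bounded ambiguity and with unit weights on cycles, that maps every word to $0$ or~$1$.
We show that every nondeterministic B\"uchi automaton with $n$ states has an equivalent IBA with $2^{O(n)}$ states.
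This improves on the $2^{O(n\log n)}$ bound given by disambiguation, and meets the known lower bound up to the constant in the exponent.
The same construction yields a lower bound for decision problems: emptiness, universality and equivalence of IBAs are PSPACE-complete, and so is checking whether a weighted B\"uchi automaton is an IBA.
Over finite words these four problems are in polynomial time.
\end{abstract}

\section{Introduction}

An automaton with rational weights defines a language if it gives every word the weight $0$ or~$1$.
Kiefer and Widdershoven~\cite{KW} call such automata \emph{image-binary}.
They generalise unambiguous automata: a word may have several accepting runs, provided that their weights add up correctly.
On infinite words, an \emph{image-binary B\"uchi automaton (IBA)} must also have boundedly many accepting runs per word, and weight~$1$ on every edge of a cycle.
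Markov chains can be model checked against IBAs in NC~\cite{KW}.

This raises the question of how large an IBA for a given specification has to be.
For a nondeterministic B\"uchi automaton (NBA) with $n$ states, the translation in~\cite{KW} first applies a construction of L\"oding and Pirogov~\cite{LP}, which gives $3^n$ states and ambiguity~$n$, and then performs inclusion--exclusion over sets of runs.
The result has $2^{O(n^2)}$ states.
Translations to unambiguous automata give $2^{O(n\log n)}$ states~\cite{KaW,KJC}; the bound of~\cite{KJC} is $O(n(0.76n)^n)$.
The lower bound in~\cite{KW} is $\Omega(2^n)$.
For \emph{finitely ambiguous} NBAs one can obtain $2^{O(n)}$ from a result of Rabinovich~\cite{Rab}: their complements have unambiguous automata with $2\cdot 5^n$ states, and an IBA can be complemented with one extra state.
This route is closed for general NBAs, whose complements may require $\Omega((0.76n)^n)$ states even as NBAs~\cite{Yan}.

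We show that the logarithmic factor in the exponent can nevertheless be removed.
Every NBA with $n$ states has an equivalent IBA with $2^{O(n)}$ states, which a PSPACE transducer can compute (Theorem~\ref{thm-nba}).
So the worst-case blowup is $2^{\Theta(n)}$, as it is on finite words, and the same holds for the complement language.
The base of our bound is $180$, and we leave the optimal base open.
The result concerns the size of automata; Markov chains could already be checked against NBAs in time $2^{O(n)}$ times a polynomial~\cite{CY}.

A second question is which algorithms carry over from finite to infinite words.
On finite words, image-binariness can be checked in polynomial time~\cite[Theorem~12]{KW}, as can equivalence, and hence emptiness and universality.
We show that on infinite words all four problems are PSPACE-complete (Theorem~\ref{thm-pspace}).
In particular, IBAs differ here from unambiguous B\"uchi automata, whose emptiness is a reachability problem.

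Both theorems come from one construction, given in Section~\ref{sec-threads}.
Start a subset construction in all possible sets at all positions of a word, and identify two computations if they eventually agree.
We call the resulting classes \emph{threads}.
We count $\ell$-tuples of threads, subject to conditions on consecutive entries, with a number of states that is linear in~$\ell$ rather than exponential.
In Section~\ref{sec-nba} we express B\"uchi acceptance as an alternating sum of such counts.
There we use a form of the breakpoint criterion of Courcoubetis and Yannakakis~\cite{CY} (see also~\cite{MH}), and the classical alternating count of chains in a poset~\cite{Rota}.
Section~\ref{sec-pspace} treats the decision problems.

\section{Counting Threads}\label{sec-threads}

\subsection{Definitions}

For $w=w_0w_1\ldots\in\Sigma^\omega$ we write $w[s,t)=w_s\ldots w_{t-1}$ and $w_{\ge t}=w_tw_{t+1}\ldots$.
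The expression $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise.

A \emph{weighted B\"uchi automaton} $\A=(Q,\Sigma,M,\alpha,F)$ has a finite state set~$Q$, matrices $M(a)\in\Q^{Q\times Q}$ for $a\in\Sigma$, an initial row vector $\alpha\in\Q^Q$ and final states $F\subseteq Q$.
Its \emph{edges} are the nonzero entries of the matrices.
An infinite path is \emph{final} if it visits $F$ infinitely often.
We call $\A$ \emph{admissible} if
\begin{itemize}
\item every edge on a cycle has weight~$1$ (in~\cite{KW}, $\A$ is \emph{ultimately stable}), and
\item the number of final paths over a word that start in the support of~$\alpha$ is bounded independently of the word.
\end{itemize}
The weight of a path is the product of its edge weights, almost all of which are~$1$.
If $q$ has finitely many final paths over~$w$, we write $V(q,w)$ for the sum of their weights.
We extend $V$ linearly to formal linear combinations of states, and set $L_\A(w)=V(\alpha,w)$.
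An \emph{IBA} is an admissible automaton with $L_\A(\Sigma^\omega)\subseteq\{0,1\}$; it accepts the words of weight~$1$.
To complement an IBA, negate $\alpha$ and add a final state with initial weight~$1$ and a loop for every letter.

A \emph{lattice automaton} is a finite lattice $S$ together with a map $x\mapsto xa$ on~$S$ for each $a\in\Sigma$, such that
\[
\bot a=\bot\qquad\text{and}\qquad (x\vee y)a=xa\vee ya\,.
\]
These maps are monotone, and we compose them to define $xu$ for $u\in\Sigma^*$.
A \emph{trajectory} over $w$ is a sequence $(x_t)_{t\ge s}$, for some $s\ge0$, with $x_{t+1}=x_tw_t$.
Two trajectories are equivalent if they agree at some position, and hence at all later ones.
A \emph{thread} is an equivalence class, and $\thr{x,s}$ is the thread of the trajectory that starts in $x$ at position~$s$.
We write $T(w)$ for the set of threads over~$w$, and identify it with $T(w_{\ge t})$ by shifting positions.
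Trajectories of distinct threads differ at all large positions, so $|T(w)|\le|S|$.
Threads are partially ordered: $\xi\le\eta$ if their trajectories satisfy this inequality at all large positions.

A condition on pairs in $S\times S$ is \emph{persistent} if, whenever it holds for $(x,y)$, it holds for $(xa,ya)$ for all $a\in\Sigma$.
A \emph{test} $k:S\times S\to\{0,1\}$ is a Boolean combination of persistent conditions.
Along two trajectories, each of these conditions changes its value at most once.
So $k$ has an eventual value, which depends only on the two threads $\xi,\eta$ and is written $k(\xi,\eta)$.

The aim of this section is the following theorem.

\begin{theorem}\label{thm-count}
Let $S$ be a lattice automaton, $x_0\in S$ and $\ell\ge1$.
Let $k_1,\ldots,k_\ell$ be tests and $c_0,\ldots,c_\ell$ integers.
There is an admissible automaton $\A$ with integer weights such that, for all $w\in\Sigma^\omega$ and with $\xi_0=\thr{x_0,0}$,
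\begin{equation}\label{eq-count}
L_\A(w)\ =\ \sum_{j=0}^{\ell}c_j\sum_{\xi_1,\ldots,\xi_j\in T(w)}\ \prod_{i=1}^{j}k_i(\xi_{i-1},\xi_i)\,.
\end{equation}
It has at most $4\ell N_1N_2N_3$ states, where $N_i$ is the number of weakly increasing $i$-tuples in~$S$.
It can be computed in polynomial time if $S$ and the tests are given by tables.
\end{theorem}

The idea is to replace products of automata by sequential composition.
Suppose we have an automaton for a function $g$ that does not depend on finite prefixes of the input, and we wish to multiply $g$ by the condition that some event never happens.
We can start the automaton for~$g$ at once and, on a separate path, wait for the event and start it then with weight~$-1$.
The numbers of states are added, not multiplied.

The difficulty is that a thread can first appear arbitrarily late.
Applying this subtraction at every position would create infinitely many final paths.
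Our automaton therefore carries a \emph{guard}, which certifies that a thread was new when it appeared.
Only the most recent guard is kept, and the previous one is disposed of by subtraction.
We will see that one guard is enough to bound the ambiguity.

\subsection{Closed Elements}

Write $x\sim_w y$ if $xu=yu$ for some prefix $u$ of~$w$.
Each class of $\sim_w$ is closed under joins.
It is also \emph{convex}: if $x\le y\le z$ and $x\sim_w z$, then $x\sim_w y$.
Let $\cl_w(x)$ be the greatest element of the class of~$x$, and call $z$ \emph{closed for $w$} if $\cl_w(z)=z$.

For $a\in\Sigma$ let $a^\sharp(z)=\bigvee\{y\mid ya\le z\}$.
Since letters preserve joins,
\begin{equation}\label{eq-adjoint}
y\le a^\sharp(z)\iff ya\le z\,.
\end{equation}
Let $\mu$ be the M\"obius function of~$S$, i.e., the integer function on pairs $z\le y$ that satisfies $\sum_{y:\,z\le y\le z'}\mu(z,y)=[z=z']$ for all $z,z'\in S$.

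\begin{lemma}\label{lem-closure}
Let $w\in\Sigma^\omega$ and $a\in\Sigma$.
\begin{enumerate}
\item For all $x\in S$ we have $\cl_{aw}(x)=a^\sharp(\cl_w(xa))$.
\item For all $x\le z$ we have $[\cl_w(x)=z]=\sum_{y\ge z}\mu(z,y)\,[x\sim_w y]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $y\le\cl_w(x)$ iff $x\vee y\sim_w x$ iff $yu\le xu$ for some prefix $u$ of~$w$.
Hence $y\le\cl_{aw}(x)$ iff $ya\le\cl_w(xa)$, and item~1 follows from~\eqref{eq-adjoint}.
For $y\ge x$ we have $x\sim_w y$ iff $y\le\cl_w(x)$.
So item~2 is the defining equation of~$\mu$ with $z'=\cl_w(x)$.
\qed
\end{proof}

Thus closed elements are determined from right to left, as are the states in the automata of Carton and Michel~\cite{CM}.

\subsection{Guards}

A \emph{guard} is either the symbol $\star$ or a triple $(p,x,z)$ in $S$ with $p<x\le z$.
There are at most $N_3$ guards.
For each $a\in\Sigma$ we have the \emph{guard edges}
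\[
\star\step{a}\star\qquad\text{and}\qquad (p,x,z)\step{a}(pa,xa,z')\,,
\]
the latter whenever both triples are guards and $a^\sharp(z')=z$.
The \emph{value} of a guard on a word is
\[
E_\star(w)=1\,,\qquad E_{(p,x,z)}(w)=[\cl_w(x)=z\text{ and }p\not\sim_w x]\,.
\]
Finally, let $\New(a)$ be the set of guards of the form $(a^\sharp(z)a,\,z,\,z)$.

\begin{lemma}\label{lem-guards}
Let $\gamma$ be a guard, $a\in\Sigma$ and $w\in\Sigma^\omega$.
\begin{enumerate}
\item We have $E_\gamma(aw)=\sum_{\gamma\step{a}\gamma'}E_{\gamma'}(w)$.
\item There are integers $\lambda_\gamma(y,y')$, independent of~$w$, with
\[
E_\gamma(w)=\sum_{y\le y'}\lambda_\gamma(y,y')\,[y\sim_w y']\,.
\]
\item For every function $g:T(w)\to\Q$,
\begin{align*}
\sum_{\eta\in T(w)}g(\eta)\ =\ &\sum_{z\le y}\mu(z,y)\,[z\sim_w y]\,g(\thr{z,0})\\
&+\sum_{t\ge0}\ \sum_{\beta=(p,z,z)\in\New(w_t)}E_\beta(w_{\ge t+1})\,g(\thr{z,t+1})\,.
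\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
For $\gamma=\star$ item~1 is clear, and for item~2 we write $1=[\bot\sim_w\bot]$.
Let $\gamma=(p,x,z)$.

1. The only possible $a$-successor of $\gamma$ with value $1$ on $w$ is $(pa,xa,\cl_w(xa))$.
This triple is such a successor iff $pa\not\sim_w xa$ and $a^\sharp(\cl_w(xa))=z$.
By Lemma~\ref{lem-closure}.1 this says that $E_\gamma(aw)=1$.

2. By convexity, $E_\gamma(w)=[\cl_w(x)=z]-[\cl_w(p)=z]$.
Apply Lemma~\ref{lem-closure}.2 to both terms.

3. Say that a thread is \emph{born} at the least $s$ for which it has the form $\thr{z,s}$.
It then has this form for exactly one $z$ that is closed for~$w_{\ge s}$.
By Lemma~\ref{lem-closure}.2, the first sum on the right accounts for the threads born at~$0$.

Now let $a=w_t$ and $w'=w_{\ge t+1}$, and let $z$ be closed for~$w'$.
The thread $\thr{z,t+1}$ is born before $t+1$ iff $ya\sim_{w'}z$ for some~$y$.
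For such a $y$ we have $ya\le z$, and so $ya\le a^\sharp(z)a\le z$ by~\eqref{eq-adjoint}.
Hence, by convexity, the thread is born at $t+1$ iff $a^\sharp(z)a\not\sim_{w'}z$.
So the threads born at $t+1$ correspond bijectively to the guards $\beta\in\New(a)$ with $E_\beta(w')=1$.
\qed
\end{proof}

\begin{example}
Let $S$ be the chain $\bot<x<\top$.
Let $b$ act as the identity, and let $a$ map $x$ to~$\top$ and fix the other elements.
A word has three threads if it contains finitely many $a$s, and two otherwise.
We have $\New(b)=\emptyset$ and $\New(a)=\{\beta\}$ with $\beta=(\bot,x,x)$.
This guard has a $b$-loop and no other outgoing edge.
So if $\beta$ is created after an~$a$, it survives only if that $a$ was the last one.
Lemma~\ref{lem-guards}.2 reads $E_\beta(w)=1-[x\sim_w\top]$, which is the subtraction described above.
\end{example}

A \emph{guard path} over $w$ from position $s$ to position $t\le\infty$ is a sequence of guard edges $\gamma_s\step{w_s}\gamma_{s+1}\step{w_{s+1}}\cdots$ that ends in $\gamma_t$ if $t$ is finite.
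We allow $s=t$.
The path is \emph{fresh} if $s\ge1$ and $\gamma_s\in\New(w_{s-1})$.
The following lemma is the source of bounded ambiguity.

\begin{lemma}\label{lem-few}
Let $w\in\Sigma^\omega$ and $t\le\infty$.
At most $|S|$ guard paths over $w$ lead from a given guard at position $0$ to position~$t$.
At most $|S|^2$ fresh guard paths over~$w$, counted over all starting positions, lead to position~$t$.
\end{lemma}
\begin{proof}
The guard $\star$ has a single path, so consider triples.
Let $t$ be finite and fix the third component $z_t$ of the last guard.
Define $z_s=w_s^\sharp(z_{s+1})$ for $s=t-1,\ldots,0$.
These are the third components along any guard path that ends with~$z_t$.
The first two components evolve deterministically, which gives the first claim.

Put $y_s=z_s\,w[s,t)$.
By~\eqref{eq-adjoint} we have $z_{s-1}w_{s-1}\le z_s$, so $y_0\le y_1\le\cdots\le y_t$.
A fresh path from position $s$ that ends with $z_t$ must start in $(z_{s-1}w_{s-1},z_s,z_s)$.
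So it is unique, and it ends in $(y_{s-1},y_s,z_t)$.
As this is a guard, $y_{s-1}<y_s$, which holds for fewer than $|S|$ values of~$s$.
This gives the second claim.

The case $t=\infty$ follows, because finitely many distinct infinite paths remain distinct when cut off at a sufficiently large position.
\qed
\end{proof}

The last guard of a path will be evaluated by a breakpoint construction~\cite{MH}.

\begin{lemma}\label{lem-check}
There is an automaton $\C$, with at most $N_1N_3$ states and all edge weights~$1$, that has the following properties.
Each state carries a guard~$\gamma$, and its $a$-edges are in bijection with the guard edges $\gamma\step{a}\gamma'$, each leading to a state that carries~$\gamma'$.
For each guard $\gamma$ there is a state $\Chk(\gamma)$ that carries~$\gamma$ and has exactly $E_\gamma(w)$ final paths over each word~$w$.
\end{lemma}
\begin{proof}
Let $\Chk(\star)$ be a final state with a loop for each letter.
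The other states are the tuples $(p,x,y,z)$ with $p<x\le y\le z$.
Such a state carries $(p,x,z)$ and is final iff $y=x$.
For each guard edge $(p,x,z)\step{a}(p',x',z')$ it has an $a$-edge to $(p',x',y',z')$, where $y'=z'$ if $y=x$, and $y'=ya$ otherwise.
Note that $x'\le ya\le za\le z'$.
Put $\Chk(p,x,z)=(p,x,x,z)$.

The infinite paths from this state over $w$ correspond to the infinite guard paths $(p_t,x_t,z_t)_{t\ge0}$ from $(p,x,z)$.
Fix one, and write $\sim_t$ for $\sim_{w_{\ge t}}$.
Each $z_t$ is closed for~$w_{\ge t}$.
Indeed, if $y\sim_t z_t$, then $y\,w[t,t')=z_t\,w[t,t')\le z_{t'}$ for some~$t'$, and so $y\le z_t$ by repeated use of~\eqref{eq-adjoint}.

We claim that the path is final iff $x_t\sim_t z_t$ for all~$t$.
After each visit to a final state, the component $y$ is set to the current $z_t$, and then follows its trajectory until it meets that of~$x$.
This gives the ``if'' direction.
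It also shows that on a final path $x_{t'}\sim_{t'}z_{t'}$ for infinitely many~$t'$.
For $t\le t'$ we have $x_{t'}\le z_t\,w[t,t')\le z_{t'}$, so convexity gives $x_t\sim_t z_t$.

Hence the path is final iff $z_t=\cl_{w_{\ge t}}(x_t)$ for all~$t$.
At most one guard path satisfies this.
By Lemma~\ref{lem-closure}.1 there is one iff $z=\cl_w(x)$ and $pu\ne xu$ for all prefixes $u$ of~$w$, i.e., iff $E_{(p,x,z)}(w)=1$.
\qed
\end{proof}

\subsection{The Construction}

The automaton $\A$ contains $\C$, and its final states are those of~$\C$.
In addition, for each $0\le j<\ell$ and each guard~$\gamma$, it has the following states, which carry~$\gamma$:
\begin{itemize}
\item $\Watch_j(\gamma,x)$ for $x\in S$;
\item $\Wait_j(\gamma,r)$ for those $r=(x,z,y,y')\in S^4$ with $y\le y'$ in which $z$ equals $y$ or the second component of~$\gamma$.
\end{itemize}
In total there are at most $N_1N_3+\ell N_1N_3+2\ell N_1N_2N_3\le4\ell N_1N_2N_3$ states.

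Intuitively, $x$ represents the thread $\xi_j$ in~\eqref{eq-count}.
A $\Watch$ state looks for a thread $\xi_{j+1}$ that is yet to be born.
In a $\Wait$ state, $z$ represents $\xi_{j+1}$, and the automaton finds the eventual value of
\[
h_j(r)\ =\ k_{j+1}(x,z)\cdot[y=y']
\]
by adding up its changes.

We define formal linear combinations of states by downward induction on~$j$, where again $r=(x,z,y,y')$:
\begin{align*}
\Start_\ell(\gamma,x)&=c_\ell\,\Chk(\gamma)\,,\\
\Eval_j(\gamma,r)&=\Wait_j(\gamma,r)+h_j(r)\,\Start_{j+1}(\gamma,z)\,,\\
\Start_j(\gamma,x)&=c_j\,\Chk(\gamma)+\Watch_j(\gamma,x)+\sum_{z\le y}\mu(z,y)\,\Eval_j(\gamma,(x,z,z,y))\,.
\end{align*}
All states in these combinations carry~$\gamma$.
The initial vector is $\alpha=\Start_0(\star,x_0)$.
Letters act on $r$ componentwise.
The row of $M(a)$ for the state $\Wait_j(\gamma,r)$ is
\begin{equation}\label{eq-wait}
\sum_{\gamma\step{a}\gamma'}\Big(\Wait_j(\gamma',ra)+\big(h_j(ra)-h_j(r)\big)\,\Start_{j+1}(\gamma',za)\Big)\,,
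\end{equation}
and the row for the state $\Watch_j(\gamma,x)$ is
\begin{multline}\label{eq-watch}
\sum_{\gamma\step{a}\gamma'}\Watch_j(\gamma',xa)\\
+\sum_{\beta=(p,z,z)\in\New(a)}\ \sum_{y\le y'}\lambda_\gamma(y,y')\,\Eval_j(\beta,(xa,z,ya,y'a))\,.
\end{multline}
In the last sum the guard $\beta$ replaces $\gamma$, and the value of $\gamma$ is passed on through the pairs $(y,y')$.

We order the states in \emph{layers} $\Watch_0,\Wait_0,\ldots,\Watch_{\ell-1},\Wait_{\ell-1},\C$.
Every edge either stays in its layer and has weight~$1$, or leads to a later layer.
So edges on cycles have weight~$1$, and the next lemma shows that $\A$ is admissible.

\begin{lemma}\label{lem-bounded}
The number of final paths from a state of $\A$ over a word $w$ is bounded independently of~$w$.
\end{lemma}
\begin{proof}
Along a path of $\A$ the guard follows guard edges, except when the path leaves a $\Watch$ layer; at that point a fresh guard path begins.
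So a final path gives a list of at most $\ell+1$ guard paths.
The first starts in a given guard at position~$0$, the others are fresh, the last is infinite, and each of the earlier ones ends one position before the next begins.
Choose the entries of the list from the last to the first.
At each step the end position is known, so by Lemma~\ref{lem-few} there are at most $|S|^2+|S|$ choices.
Hence there are at most $(|S|^2+|S|)^{\ell+1}$ lists.

Fix a list.
Within a layer, the path is determined by the position and the state in which it enters the layer.
It leaves a $\Watch$ layer exactly when the next guard path of the list begins.
It can leave the layer $\Wait_j$ only when $h_j$ changes its value.
Given the entry position and state, this happens at most $d$ times, where $d-1$ is the largest number of persistent conditions in a test.
A path changes layer at most $2\ell$ times.
So if $\A$ has $N$ states, the list belongs to at most $(dN)^{2\ell}$ final paths.
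\qed
\end{proof}

It remains to compute the weight of a word.

\begin{proof}[of Theorem~\ref{thm-count}]
For $\xi\in T(w)$ define
\[
G_\ell(\xi)=c_\ell\,,\qquad G_j(\xi)=c_j+\sum_{\eta\in T(w)}k_{j+1}(\xi,\eta)\,G_{j+1}(\eta)\quad(j<\ell)\,.
\]
These values do not change when $w$ is replaced by a suffix, and the right-hand side of~\eqref{eq-count} is $G_0(\xi_0)$.
So it suffices to show, for all $w$, $\gamma$ and~$x$, that
\begin{equation}\label{eq-start}
V(\Start_j(\gamma,x),w)\ =\ E_\gamma(w)\,G_j(\thr{x,0})\,.
\end{equation}
For $j=\ell$ this is Lemma~\ref{lem-check}.
Let $j<\ell$ and assume~\eqref{eq-start} for $j+1$.

A final path from a $\Wait$ or $\Watch$ state must leave its layer.
We group such paths by the position $t$ of the letter on which they leave it.
By Lemma~\ref{lem-bounded} only finitely many groups are nonempty.
Iterating Lemma~\ref{lem-guards}.1 gives, for every~$t$,
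\begin{equation}\label{eq-harmonic}
\sum_{\gamma=\gamma_0\step{w_0}\cdots\step{w_{t-1}}\gamma_t}E_{\gamma_t}(w_{\ge t})\ =\ E_\gamma(w)\,.
\end{equation}

First consider $\Wait_j(\gamma,r)$ with $r=(x,z,y,y')$, and put $r_t=r\,w[0,t)$.
By~\eqref{eq-wait}, the induction hypothesis and~\eqref{eq-harmonic}, the group for $t$ has total weight
\[
\big(h_j(r_{t+1})-h_j(r_t)\big)\,E_\gamma(w)\,G_{j+1}(\thr{z,0})\,.
\]
The other summand of $\Eval_j(\gamma,r)$ contributes $h_j(r_0)\,E_\gamma(w)\,G_{j+1}(\thr{z,0})$.
The sum telescopes, and we obtain
\begin{equation}\label{eq-eval}
V(\Eval_j(\gamma,r),w)=E_\gamma(w)\,[y\sim_w y']\;k_{j+1}(\thr{x,0},\thr{z,0})\,G_{j+1}(\thr{z,0})\,.
\end{equation}

Next consider $\Watch_j(\gamma,x)$, and put $g(\eta)=k_{j+1}(\thr{x,0},\eta)\,G_{j+1}(\eta)$.
Suppose a path has stayed in the layer and carries $\gamma_t$ at position~$t$.
We apply~\eqref{eq-eval}, for the word $w_{\ge t+1}$, to the second sum in~\eqref{eq-watch}.
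Since $yw_t\sim_{w_{\ge t+1}}y'w_t$ iff $y\sim_{w_{\ge t}}y'$, Lemma~\ref{lem-guards}.2 shows that the final continuations that leave the layer on $w_t$ have total weight
\[
E_{\gamma_t}(w_{\ge t})\sum_{\beta=(p,z,z)\in\New(w_t)}E_\beta(w_{\ge t+1})\,g(\thr{z,t+1})\,.
\]
Summing over all guard paths from $\gamma$ to position $t$ turns the first factor into $E_\gamma(w)$, by~\eqref{eq-harmonic}.
Hence $V(\Watch_j(\gamma,x),w)$ is $E_\gamma(w)$ times the second sum on the right of Lemma~\ref{lem-guards}.3.
By~\eqref{eq-eval}, the $\Eval$ terms of $\Start_j(\gamma,x)$ contribute $E_\gamma(w)$ times the first sum.
The $\Chk$ term contributes $c_jE_\gamma(w)$.
The total is $E_\gamma(w)\,(c_j+\sum_\eta g(\eta))$, which proves~\eqref{eq-start}.

Finally, $\mu$ and $\lambda_\gamma$ can be computed in polynomial time.
The vectors $\Start_j$ and $\Eval_j$ can be tabulated for decreasing~$j$, and each step adds polynomially many bits to their coefficients.
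So $\A$ can be computed in polynomial time.
\qed
\end{proof}

\section{IBAs and Arbitrary NBAs}\label{sec-nba}

In this section we prove the main result.

\begin{theorem}\label{thm-nba}
Every NBA with $n\ge1$ states has an equivalent IBA with at most $2n(n+3)\cdot180^n$ states, which can be computed by a PSPACE transducer.
For every $n\ge 1$ there is an NBA with $n$ states and $n+1$ letters for which every equivalent IBA has at least $2^n-1$ states.
\end{theorem}

Fix an NBA $(Q,\Sigma,\delta,Q_0,F)$ with $|Q|=n$, and extend $\delta$ to sets of states.
We use the lattice automaton
\[
S=\{(R,B)\mid B\subseteq R\subseteq Q\}\,,\qquad (R,B)a=\big(\delta(R,a),\ \delta(B\cup(R\cap F),a)\big)\,,
\]
ordered by componentwise inclusion.
Letters clearly preserve $\bot=(\emptyset,\emptyset)$ and joins.
The second component of $(R,\emptyset)u$ consists of the states reachable from $R$ over $u$ by a path that visits $F$ before its last position.

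Fix a word~$w$.
Let $\xi_0=\thr{(Q_0,Q_0),0}$, and let $\mathbf 0=\thr{\bot,0}$.
Elements of the form $(R,R)$ are called \emph{diagonal}, and so are their threads; letters map diagonal elements to diagonal elements.
The \emph{fibre} of a diagonal thread $\rho$ is the set of threads whose first components eventually agree with those of~$\rho$.
The thread $\rho$ is the greatest element of its fibre.
We call $\rho$ \emph{green} if it is the only element.
Let $\Green$ be the set of green threads $\rho$ with $\mathbf 0<\rho\le\xi_0$.

\begin{lemma}\label{lem-fibre}
Let $\rho$ be the thread of a trajectory $(R_t,R_t)_{t\ge s}$.
For all large~$t$, the thread $\thr{(R_t,\emptyset),t}$ is the least element of the fibre of~$\rho$.
In particular, $\rho$ is green iff $\thr{(R_t,\emptyset),t}=\rho$ for all large~$t$.
\end{lemma}
\begin{proof}
This thread lies in the fibre.
For all large~$t$, each of the finitely many threads in the fibre has the form $\thr{(R_t,B),t}$, and $(R_t,\emptyset)\le(R_t,B)$.
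\qed
\end{proof}

The next lemma is the breakpoint criterion of~\cite{CY}, stated for threads.

\begin{lemma}\label{lem-green}
The NBA accepts $w$ iff $\Green\ne\emptyset$.
In that case $\Green$ has a greatest element.
\end{lemma}
\begin{proof}
Let $\rho\in\Green$ have the trajectory $(R_t,R_t)_{t\ge s}$.
All $R_t$ are nonempty, and for large $t$ their states are reachable from $Q_0$ over $w[0,t)$.
By Lemma~\ref{lem-fibre} there are large positions $t_0<t_1<\cdots$ such that every state of $R_{t_{i+1}}$ is reachable from $R_{t_i}$ over $w[t_i,t_{i+1})$ by a path through~$F$.
K\"onig's lemma gives an accepting run.

Conversely, let $q_0q_1\ldots$ be an accepting run, and let $\rho_s=\thr{(\{q_s\},\{q_s\}),s}$.
Then $\xi_0\ge\rho_0\ge\rho_1\ge\cdots$, and no $\rho_s$ is~$\mathbf 0$.
So there are $s_0$ and $\rho$ with $\rho_s=\rho$ for all $s\ge s_0$.
Let $(R_t,R_t)_{t\ge s_0}$ be the trajectory with $R_{s_0}=\{q_{s_0}\}$.
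Given $t\ge s_0$, choose $s\ge t$ with $q_s\in F$.
As $q_s\in R_s$, both components of $(R_t,\emptyset)\,w[t,s+1)$ contain~$q_{s+1}$.
Hence $\rho\ge\thr{(R_t,\emptyset),t}\ge\rho_{s+1}=\rho$.
By Lemma~\ref{lem-fibre}, $\rho\in\Green$.

Finally, take two threads in $\Green$, with first components $R_t$ and~$R'_t$.
For large~$t$, the trajectories from $(R_t,\emptyset)$ and $(R'_t,\emptyset)$ at position $t$ become diagonal.
So does their join, which is the trajectory from $(R_t\cup R'_t,\emptyset)$.
Thus the diagonal thread with first components $R_t\cup R'_t$ is a common upper bound in $\Green$.
Since $\Green$ is finite, it has a greatest element.
\qed
\end{proof}

We now choose the data for Theorem~\ref{thm-count}.
Let $x_0=(Q_0,Q_0)$ and $\ell=n(n+3)/2$.
Let $c_0=0$, and $c_j=(-1)^{j-1}$ for $j\ge1$.
For $x=(R,B)$ and $x'=(R',B')$ put
\begin{align*}
k_1(x,x')&=[\emptyset\ne B'=R'\subseteq R]\,,\\
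k_i(x,x')&=[(R'=R\text{ and }B'\subsetneq B)\ \text{ or }\ \emptyset\ne B'=R'\subsetneq R]\qquad(i\ge2)\,.
\end{align*}
These are tests, being Boolean combinations of the persistent conditions $R'\subseteq R$, $R\subseteq R'$, $x'\le x$, $x\le x'$, $B'=R'$ and $R'=\emptyset$.

\begin{lemma}\label{lem-euler}
With these data, the right-hand side of~\eqref{eq-count} equals $[\Green\ne\emptyset]$.
\end{lemma}
\begin{proof}
For a finite poset $P$ let $\chi(P)=\sum_C(-1)^{|C|}$, where $C$ ranges over all chains of~$P$, including the empty one.
Then $\chi(\emptyset)=1$.
If $P$ has a least or a greatest element, then $\chi(P)=0$, because adding or removing this element pairs off chains of opposite signs.

For a diagonal thread $\rho$ let $P_\rho$ be its fibre without~$\rho$.
The nonempty sequences $\xi_1,\ldots,\xi_j$ that pass all the tests arise, each exactly once, as follows.
Choose diagonal threads $\xi_0\ge\rho_1>\cdots>\rho_m>\mathbf 0$ with $m\ge1$.
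After each $\rho_i$ insert a possibly empty chain $C_i\subseteq P_{\rho_i}$ in descending order.

Every such sequence has length at most~$\ell$.
Indeed, at a large position the pairs $(|R|,|B|)$ of its entries strictly decrease in the lexicographic order, and there are $\sum_{r=1}^n(r+1)=\ell$ possible pairs with $R\ne\emptyset$.
As the length is $m+\sum_i|C_i|$, the right-hand side of~\eqref{eq-count} equals
\[
\sum_{m\ge1}\ \sum_{\xi_0\ge\rho_1>\cdots>\rho_m>\mathbf 0}(-1)^{m-1}\prod_{i=1}^m\chi(P_{\rho_i})\,.
\]
By Lemma~\ref{lem-fibre}, $\chi(P_\rho)$ is $1$ if $\rho$ is green and $0$ otherwise.
So the sum is $1-\chi(\Green)$, which is $[\Green\ne\emptyset]$ by Lemma~\ref{lem-green}.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-nba}]
By Lemmas \ref{lem-green} and~\ref{lem-euler}, the automaton of Theorem~\ref{thm-count} is an IBA equivalent to the NBA.
The lattice $S$ is a product of $n$ three-element chains.
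So $N_1=3^n$, $N_2=6^n$ and $N_3=10^n$, which gives the bound.

States have names of $O(n)$ bits, and $\mu$ is the product of the M\"obius functions of the $n$ chains.
A single weight can be evaluated by unfolding the definitions of $\Start_j$ and~$\Eval_j$.
This is a recursion of depth $O(n^2)$ on numbers with polynomially many bits.
Hence the IBA can be output using polynomial work space.

The lower bound is the rank argument of~\cite[Lemma~18]{KW}, which we include for completeness.
Take the states $I=\{1,\ldots,n\}$, all initial and final, and the letters $0,\ldots,n$.
State $i$ has a loop for each letter other than~$i$.
For $X\subseteq I$ let the word $u_X$ list the elements of~$X$.
An equivalent IBA, without loss of generality with all states reachable, satisfies
\[
\sum_q(\alpha M(u_X))_q\;V(q,\,u_{I\setminus Y}0^\omega)\ =\ 1-[Y\subseteq X]\qquad\text{for all }X,Y\subseteq I\,.
\]
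The matrix $([Y\subseteq X])_{X,Y}$ is triangular with unit diagonal.
So the right-hand side has rank at least $2^n-1$, whereas the rank of the left-hand side is at most the number of states.
\qed
\end{proof}

Since complementing an IBA costs one state, we also obtain:

\begin{corollary}
The worst-case number of states of an IBA for the complement of an NBA with $n$ states is $2^{\Theta(n)}$.
\end{corollary}

\section{Checking Emptiness and Image-Binariness}\label{sec-pspace}

Theorem~\ref{thm-count} multiplies many counts at polynomial cost.
In this section we use this to prove hardness.
Weights are given in binary, and the alphabet is part of the input.

\begin{theorem}\label{thm-pspace}
Emptiness, universality and equivalence of IBAs are PSPACE-complete.
Deciding whether a weighted B\"uchi automaton is an IBA is PSPACE-complete, even if the automaton is known to be admissible.
\end{theorem}

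For hardness we follow Kozen's encoding of a Turing machine by an intersection of automata~\cite{Kozen}.
We need the letters to act injectively, as they do in the variant for inverse automata~\cite{BMMW}.

\begin{lemma}\label{lem-hard}
Fix a polynomially space-bounded Turing machine.
Given an input, one can compute in polynomial time an IBA whose language is nonempty iff the machine accepts the input.
\end{lemma}
\begin{proof}
Write configurations as words of a polynomial length $m$ over an alphabet~$\Delta$, with the control state attached to the scanned cell.
Let $b_1\ldots b_m$ be the initial configuration.
We may assume that there is a single accepting configuration $e_1\ldots e_m$, and that each step applies a \emph{rule} $(i,\,cd\to c'd')$, which replaces the contents $cd$ of the cells $i,i+1$ by~$c'd'$.
Let $\Sigma$ consist of the rules and a letter~$\#$.

The lattice $S$ consists of $\bot$, $\top$ and pairwise incomparable \emph{atoms}: an atom~$\bullet$, and atoms $(i,c)$ for $1\le i\le m$ and $c\in\Delta$.
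All letters fix $\bot$ and~$\top$, and they act on atoms as follows.
\begin{itemize}
\item The rule $(i,\,cd\to c'd')$ maps $(i,c)$ to $(i,c')$ and $(i+1,d)$ to $(i+1,d')$.
It maps the other atoms of these two cells to~$\top$, and fixes all remaining atoms.
\item The letter $\#$ maps $(i,e_i)$ to $(i,b_i)$ for each~$i$.
It maps all other atoms, including~$\bullet$, to~$\top$.
\end{itemize}
No letter maps an atom to~$\bot$, or two distinct atoms to the same atom.
Hence letters preserve joins.

For $1\le i\le m$ let $k_i(x,y)=[y\in\{i\}\times\Delta]$, and let $k_{m+1}(x,y)=[y=\bullet]$.
Each has the form $[y\in A]$, where the conditions $y\in A\cup\{\top\}$ and $y=\top$ are persistent.
So they are tests.
Let $x_0=\bot$, $c_m=1$, $c_{m+1}=-1$, and $c_j=0$ for $j<m$.
Theorem~\ref{thm-count} gives, in polynomial time, an admissible automaton with
\[
L_\A(w)=\theta_1\cdots\theta_m\,(1-\theta_\bullet)\,,
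\]
where $\theta_i$ is the number of threads that stay among the atoms of cell~$i$, and $\theta_\bullet$ is the number that stay in~$\bullet$.

If $\#$ occurs finitely often in~$w$, then $\theta_\bullet=1$ and $L_\A(w)=0$.
Otherwise $\theta_\bullet=0$.
A trajectory that stays in cell $i$ is in $(i,b_i)$ after each $\#$ that it reads, so in this case $\theta_i\le1$.
Thus $\A$ is an IBA.

Moreover, if $\#$ occurs infinitely often, then $\theta_1=\cdots=\theta_m=1$ iff almost all blocks between consecutive $\#$s map $(i,b_i)$ to $(i,e_i)$ for every~$i$.
A block does so iff it is a computation from the initial to the accepting configuration.
So $\A$ accepts some word iff such a computation exists.
\qed
\end{proof}

Membership in PSPACE is proved along the lines of the algorithm for the degree of ambiguity in~\cite{LP}.
We use two results of Weber and Seidl~\cite{WS}: it is decidable in polynomial time whether an NFA has bounded ambiguity, and if an NFA with $n$ states does, then its ambiguity is at most $5^{n/2}n^n$.

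\begin{lemma}\label{lem-member}
Admissibility can be checked in polynomial time.
Given an admissible automaton $\A$ and a finite set $D\subseteq\Q$, one can decide in PSPACE whether $L_\A(\Sigma^\omega)\subseteq D$.
\end{lemma}
\begin{proof}
The condition on cycles is easy to check.
Remove the states that lie on no final path from the support of~$\alpha$, and let $n$ states remain.
Now the number of final paths per word is bounded iff the number of finite paths per finite word is bounded.
Indeed, all paths between two given states extend to final paths by a common prefix and a common suffix, and distinct infinite paths have distinct long prefixes.
So~\cite{WS}, applied with all states initial and accepting, gives the first claim.

Let $\A$ be admissible.
The \emph{profile} of a nonempty word $u$ records, for all states $p,q$ and $b\in\{0,1\}$, the number and the total weight of the paths from $p$ to $q$ over $u$ that do ($b=1$) or do not ($b=0$) take an edge into~$F$.
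Each path has fewer than $n$ edges of weight other than~$1$, and there are at most $5^{n/2}n^n$ paths.
So profiles have polynomial size, and there are finitely many of them.
They can be computed letter by letter.
By Ramsey's theorem, every $w\in\Sigma^\omega$ can be written as $uv_1v_2\ldots$ with nonempty factors, where all $v_i$ have the same profile.

Let $H$ be the graph with an edge $(p,b,q)$ for each entry of that profile that counts at least one path, weighted by the total weight of the entry.
Call an infinite path in $H$ \emph{good} if it has infinitely many edges with $b=1$.
The good paths are the projections of the final paths of $\A$ over $v_1v_2\ldots$, so there are finitely many.
Delete the edges that lie on no good path.
Then no vertex on a cycle has a second outgoing edge, since otherwise there would be infinitely many good paths.
So a good path is determined by its first $n$ edges, after which it stays on a cycle.
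An edge on a cycle of $H$ stands for a single path of~$\A$, by bounded ambiguity, and this path has weight~$1$.

Hence $L_\A(w)$ is the sum, over all good paths, of the entry of $\alpha M(u)$ for the first vertex times the weights of the first $n$ edges.
This sum can be computed in polynomial space from the profiles of $u$ and~$v_1$.
It therefore suffices to guess two words $u,v$ letter by letter, storing only their profiles, and to check whether $L_\A(uv^\omega)\notin D$.
The second claim follows by Savitch's theorem.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-pspace}]
Lemma~\ref{lem-member} with $D=\{0\}$, $\{1\}$ and $\{0,1\}$ puts emptiness, universality and image-binariness in PSPACE.
For equivalence, take the disjoint union of the two automata, negate one initial vector, and use $D=\{0\}$.

Emptiness is PSPACE-hard by Lemma~\ref{lem-hard}.
It is a special case of equivalence, and it reduces to universality by complementation.
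Finally, doubling the initial vector of an IBA gives an admissible automaton that is an IBA iff the original language is empty.
\qed
\end{proof}

\end{document}
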